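\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bp}{\mathbf p}
\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\hy}{\widehat{\by}}
\newcommand{\tm}{\widetilde m}
\newcommand{\hb}{\bar h}
\newcommand{\hu}{\underline h}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fmin}{F_{\min}}
\newcommand{\Fmax}{F_{\max}}

\begin{document}

\title[The size of a random-descent swarm]{The size of a random-descent swarm: a sharp stretched-exponential law on a separable double well}
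\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The swarm-based random descent (SBRD) of Tadmor and Zenginoglu was observed to beat its gradient-based predecessor (SBGD) in high dimensions. We determine the size of this gain on a separable, piecewise quadratic double-well loss in $d$ dimensions, with unit curvature and well depths in ratio $\theta\in(0,1)$. Fix the parameters, with initial step $1<h_0<2$ and no mass threshold, and start the agents uniformly in a cube around the highest local minimum. Then $\exp(d^{\theta+o(1)})$ agents are necessary and sufficient for SBRD to find the global minimum, while SBGD needs at least $e^{cd}$. No protocol of mass transfer lowers the exponent $\theta$, and a fixed mass threshold raises the requirement to at least $\exp(d^{1-o(1)})$. The law $\exp(d^{\theta+o(1)})$ persists for $h_0>2$ from a warm start, if the shrinkage factor is at least $1/2$ and no trial step equals $2$. A weaker lower bound, $\exp(d^c)$, holds for coercive $L$-smooth separable $C^2$ losses with a nondegenerate spurious minimum in the initial range, when $h_0<2/L$.
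\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction. How many agents does it take?}

\noindent
In this work we ask how far random marching directions can take a swarm as a \emph{global} optimizer. Lu, Tadmor and Zenginoglu \cite{LTZ} introduced the swarm-based gradient descent (SBGD), in which agents exchange mass and mass controls the step size. Tadmor and Zenginoglu \cite{TZ} let the agents march in a random cone about the gradient. In their experiments this swarm-based random descent (SBRD) keeps succeeding in dimensions where SBGD fails, and it does better still when mass is transferred slowly. The theory in \cite{LTZ,TZ} concerns convergence to critical points, as does the analysis of the inertial variant in \cite{GW}. Global convergence is known for a variant with Brownian noise, \cite{DGLT}, through a mean-field limit whose dependence on the dimension is not quantified. We know of no earlier result on the growth, with the dimension, of the swarm that SBRD needs.

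We find this growth on a separable double well. Separable losses are a favorable test: annealed stochastic gradient methods, which may move uphill, optimize broad classes of them at polynomial cost, see e.g.\ \cite{OHKSC}. It turns out that SBRD is superpolynomially better than SBGD, and that it remains superpolynomially expensive however its agents communicate.

\smallskip\noindent
{\bf The swarm}. There are $N$ agents, with positions $\bx_i^n\in\R^d$ and masses $m_i^n$, initially $m_i^0=1/N$. Let $\Fmin^n$ and $\Fmax^n$ be the extreme heights of the active agents, and let $i_n$ be the lowest agent; ties are broken by index. At step $n$, every other agent hands to $i_n$ the fraction
\begin{equation}\label{eq:eta}
\eta_i^n=\Big(\frac{F(\bx_i^n)-\Fmin^n}{\Fmax^n-\Fmin^n}\Big)^q,\qquad q\geq1,
\end{equation}
of its mass, with $0/0=0$. The highest of these agents is removed and leaves all its mass to $i_n$. Each remaining agent, with relative mass $\tm=m_i^{n+1}/\max_jm_j^{n+1}$, moves from $\bx$ to $\bx-h\bp$. The direction $\bp$ is uniformly distributed subject to
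\[
|\bp|=|\nabla F(\bx)|,\qquad \langle\bp,\nabla F(\bx)\rangle=r|\nabla F(\bx)|^2,\qquad r\sim{\mathcal U}\big[\tfrac12(1+\tm),1\big].
\]
The step $h$ is the first of the \emph{trial steps} $h_0,\gamma h_0,\gamma^2h_0,\ldots$ for which
\[
F(\bx-h\bp)\leq F(\bx)-\tfrac12\lambda\tm h|\nabla F(\bx)|^2 .
\]
Here $\gamma,\lambda\in(0,1)$ and $h_0>0$ are fixed. This is the SBRD iteration \cite[(2.1)]{TZ}, run without merging or a stopping rule. SBGD uses $\bp=\nabla F(\bx)$. The implementation in \cite[Algorithm 3]{TZ} adds a \emph{mass threshold} $\tau>0$: an agent $i\neq i_n$ with $m_i^n<\tau/N$ is also removed at step $n$. No threshold is used unless we say so.

By a \emph{mass protocol} we mean any rule which removes agents and assigns relative masses in $[0,1]$, using the whole past of the swarm and, if it wishes, full knowledge of $F$.

\smallskip\noindent
{\bf The loss}. Fix $0<a<b$ and set
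\begin{equation}\label{eq:loss}
F(\bx)=\sum_{k=1}^df(x_k),\qquad f(t)=\min\big\{\tfrac12(t+b)^2,\ \tfrac12(t-a)^2+\Delta\big\},\qquad \Delta=\tfrac12(b^2-a^2).
\end{equation}
This is a piecewise quadratic analogue of the Styblinski--Tang benchmark. The \emph{deep} well $t\leq0$ and the \emph{shallow} well $t>0$ meet at a concave corner, where we put $f'(0)=b$. Their depths are $b^2/2$ and $a^2/2$, with ratio
\[
\theta:=a^2/b^2\in(0,1).
\]
The global minimum is $0$, and the other $2^d-1$ local minima have height at least $\Delta$. The swarm \emph{succeeds} if $\Fmin^n<\Delta$ for some $n$. Let $N_*(d)$ be the least $N$ for which this happens with probability at least $1/2$.

\smallskip\noindent
{\bf The initial data}. The agents start independently and uniformly in a cube $Q$. We consider two settings.
\begin{itemize}
\item[(A)] $h_0<2$, and $Q=J^d$ for any compact interval $J$ with $a$ in its interior.
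\item[(B)] $h_0>2$, no trial step equals $2$, and the start is warm: $Q=\bz^0+[-\delta_*,\delta_*]^d$, where $\bz^0$ is a local minimizer with $\lceil\delta_*d\rceil$ shallow coordinates. The constant $\delta_*>0$ is sufficiently small in terms of $a,b,h_0,\gamma$.
\end{itemize}
Let $\hb$ be the largest trial step below $2$. Thus $\hb=h_0$ in (A), and $\hb>2\gamma$ in (B). Our main result, Theorem \ref{thm:main}, states that in both settings, for every fixed $q$,
\begin{equation}\label{eq:law}
N_*(d)=\exp\big(d^{\,\theta+o(1)}\big)\qquad\text{whenever }\hb>1 .
\end{equation}
The lower bound holds for every mass protocol and allows unlimited iterations. Table \ref{tab} compares the regimes.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|}
\hline
Method & $\log N_*(d)$ & Reference\\ \hline\hline
SBGD & $\geq cd$ & Proposition \ref{prop:sbgd}\\
SBRD, any mass protocol & $\geq d^{\theta-o(1)}$ & Theorem \ref{thm:lower}\\
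SBRD, $1<h_0<2$, no threshold & $=d^{\theta+o(1)}$ & Theorem \ref{thm:main}\\
SBRD, $h_0<1$, any mass protocol & $\geq d^{1-o(1)}$ & Theorem \ref{thm:lower}\\
SBRD, fixed $q$ and fixed threshold $\tau>0$ & $\geq d^{1-o(1)}$ & Theorem \ref{thm:threshold}\\ \hline
\end{tabular}
\smallskip
\caption{Swarm size for the loss \eqref{eq:loss} in setting (A).}\label{tab}
\end{table}

\subsection{Why a stretched exponential}
Here is the idea of the proof. A light agent which draws $r$ just above $\hb/2$ overshoots the bottom of its basin and loses almost no height. If this happens repeatedly, its coordinates act as a heat bath for one another, as in microcanonical simulation \cite{Cr}. They cross barriers although $F$ never increases. A run of $T$ such draws has probability $\exp(-T^{1+o(1)})$. After $T$ steps of annealing, a coordinate is still shallow with probability at least about $T^{1-1/\theta}$. Success therefore has probability at most about
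\[
\exp\big(-T-dT^{1-1/\theta}\big),
\]
and the best choice is $T\approx d^\theta$.

The power $1/\theta-1$ is the residual exponent of a slowly cooled two-level system, due to Huse and Fisher \cite{HF}. It is also the optimal annealing exponent of Catoni \cite{Ca} and Trouv\'e \cite{Tr} on finite state spaces. We prove the continuous-state version that we need in Lemma \ref{lem:anneal}. The further difficulties are that the ``schedule'' is produced by the line search, in feedback with all coordinates and all agents, and that a descending agent has no outside source of heat.

Our results are asymptotic in $d$ and do not predict the tables of \cite{TZ}, where $d\leq20$. The sharp exponent is proved only for \eqref{eq:loss}; smooth losses are treated in Theorem \ref{thm:smooth}, with an unspecified exponent. The case $h_0>2$ with a general initial cube is left open.

\section{One agent at a time. The step in coordinates}\label{sec:step}

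Throughout, $d$ is large. Positive constants $c,C$ may depend on the loss, on $h_0,\gamma$, on $J$ or $\delta_*$, and on the exponents fixed in a statement. They never depend on $d$, $N$ or the mass protocol. When we follow one agent we drop its index, and subscripts $k$ denote coordinates.

Let $z(t)\in\{-b,a\}$ be the bottom of the well containing $t$, and call $t-z(t)$ the \emph{offset} of $t$. With $\bz=(z(x_k))_k$ and $W$ the number of shallow coordinates,
\begin{equation}\label{eq:energy}
\by:=\nabla F(\bx)=\bx-\bz,\qquad F(\bx)=\tfrac12|\by|^2+\Delta W\leq F(\bx^0)\leq Cd .
\end{equation}
Success requires $W=0$ for some agent. In both settings, at least $cd$ coordinates start uniformly in a fixed interval $J$ around $a$; in (B) we put $J=[a-\delta_*,a+\delta_*]$.

\begin{proposition}\label{prop:sbgd}
SBGD succeeds with probability at most $Ne^{-cd}$ in setting {\rm(A)}, and never in setting {\rm(B)}.
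\end{proposition}

\begin{proof}
The step is $\bx\mapsto\bz+(1-h)\by$. In (A) we have $|1-h|<1$, so a coordinate which starts in $(0,2a)$ stays there. An agent has no such coordinate with probability at most $e^{-cd}$. In (B), let $(1+h_0)\delta_*<a$. No trial step from a point of $Q$ changes a well, so descent forces $|1-h|\leq1$ and the agent stays in $Q$.
\end{proof}

\subsection{A descent bound that does not involve the mass}
Since $f$ lies below both parabolas in \eqref{eq:loss},
\begin{equation}\label{eq:descent}
F(\bx-h\bp)\leq F(\bx)-h\big(r-\tfrac h2\big)|\by|^2 .
\end{equation}
A trial step passes the test if $r-h/2\geq\lambda\tm/2$, in particular if $h\leq1$. Hence every accepted step satisfies $h\geq\hu:=\min\{h_0,\gamma\}$. Call a step \emph{long} if $h>2$. An agent with $\by=0$ stays put; we assign it the step $\hb$.

Call a draw of $r$ \emph{steep} if $r\geq(2+\hb)/4$. Given the past, this has probability at least $1-\hb/2$, whatever the mass. By \eqref{eq:descent}, a steep step which is not long lowers $F$ by at least $c_0|\by|^2$, where $c_0=\hu(2-\hb)/4$. So at most $Cd/\Gamma$ such steps start from points with $|\by|^2\geq\Gamma$, and Chernoff's bound gives the following.

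\begin{lemma}\label{lem:count}
Let $\Gamma>0$ and $M\geq Cd/\Gamma$. The probability that an agent takes $M$ steps which are not long from points with $|\by|^2\geq\Gamma$ is at most $e^{-cM}$.
\end{lemma}

\subsection{A gauge that contracts across the barrier}
A change of well can enlarge an offset. We therefore measure offsets by
\[
\psi_a(u)=\frac{|u|}a,\qquad\psi_{-b}(u)=\max\Big\{\frac{|u|}b,\frac{|u|-a-b}a\Big\},\qquad\Psi(t)=\psi_{z(t)}\big(t-z(t)\big).
\]
Both $\psi_z$ are even, convex and $1/a$-Lipschitz, and $|u|/b\leq\psi_z(u)\leq|u|/a$. Put $G:=\{\Psi\leq1\}=[-2b,2a]$.

\begin{lemma}\label{lem:gauge}
For $z\in\{-b,a\}$ we have $\Psi(z+u)\leq\psi_z(u)$. If $z+u$ is not in the well of $z$, then $\psi_z(u)\geq1$.
\end{lemma}

\begin{proof}
Only a change of well needs discussion. It requires $u\leq-a$ for $z=a$ and $u>b$ for $z=-b$, so $\psi_z(u)\geq1$. If $|u|\leq a+b$, then $z+u\in G$ and we are done. Otherwise the new offset has modulus $|u|-a-b$, and $\Psi(z+u)\leq(|u|-a-b)/a\leq\psi_z(u)$.
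\end{proof}

Let $\rho_0=\max\{1-\hu/2,\hb-1\}<1$, so that $|1-hr|\leq\rho_0$ for $\hu\leq h\leq\hb$. Put $\rho=(1+\rho_0)/2$. If a coordinate with offset $y$ receives a \emph{kick} $w$ and moves to $t'=z(t)+\alpha y+w$, with $|\alpha|\leq\rho$, then
\begin{equation}\label{eq:gauge}
\Psi(t')\leq|\alpha|\Psi(t)+|w|/a ,
\end{equation}
and the well is unchanged if the right side is less than $1$. Call the kick \emph{quiet} if $|w|\leq\delta_0:=(1-\rho)a/2$. Two consequences of \eqref{eq:gauge} will be used repeatedly. Under quiet kicks, a point of $G$ stays in $G$ and in its own well. Any point $t$ is in $G$ after $n$ quiet kicks, once $\rho^n\Psi(t)\leq1/2$.

\subsection{The Gaussian form of a step}
Let $\hy=\by/|\by|$, or any unit vector if $\by=0$. We generate the transverse part of $\bp$ from a fresh standard Gaussian vector $\bg$, through $\bg_\perp=\bg-\langle\bg,\hy\rangle\hy$. Then
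\begin{equation}\label{eq:gauss}
\bx-h\bp=\bz+\alpha\by+\beta\bg,\qquad
\alpha=1-hr-h\sqrt{1-r^2}\,\frac{\langle\bg,\hy\rangle}{|\bg_\perp|},\qquad
\beta=h\sqrt{1-r^2}\,\frac{|\by|}{|\bg_\perp|}.
\end{equation}
Write $\|\bu\|_\mu=(\frac1d\sum_k|u_k|^\mu)^{1/\mu}$ and fix $\mu=4/(1+\theta)>2$. Call $\bg$ \emph{typical} if
\[
|\bg_\perp|\geq\tfrac12\sqrt d,\qquad|\langle\bg,\hy\rangle|\leq\tfrac18(1-\rho_0)\sqrt d,\qquad\text{and, in setting (B),}\quad\|\bg_\perp\|_\mu\leq C_\mu .
\]
The function $\bg\mapsto\|\bg_\perp\|_\mu$ is $d^{-1/\mu}$-Lipschitz and has bounded mean. By Gaussian concentration, for a suitable $C_\mu$ and given the past,
\begin{equation}\label{eq:typical}
\PP(\bg\text{ is not typical})\leq\exp(-cd^\vartheta),\qquad
\vartheta:=\begin{cases}1&\text{in (A)},\\ (1+\theta)/2&\text{in (B)}.\end{cases}
\end{equation}
Note that $\vartheta>\theta$.

\begin{lemma}\label{lem:nolong}
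As long as all Gaussian draws of an agent are typical, it takes no long step, and its steps satisfy
\begin{equation}\label{eq:controls}
|\alpha|\leq\rho,\qquad0\leq\beta\leq4|\by|/\sqrt d\leq B
\end{equation}
with a constant $B$.
\end{lemma}

\begin{proof}
For a step which is not long, \eqref{eq:controls} follows from \eqref{eq:gauss} and \eqref{eq:energy}. It remains to exclude long steps in (B). In this proof the constants do not depend on $\delta_*$.

Let $\sigma=\|\by\|_2$ and $S=\|(\Psi(x_k))_k\|_\mu$. We may assume $\sigma>0$, and \eqref{eq:energy} gives $\sigma^2\leq C\delta_*$ at all times. We show by induction that
\[
S^\mu\leq\kappa\sigma^2,
\]
where $\kappa$ is a small constant chosen before $\delta_*$. Initially $S^\mu\leq a^{-\mu}\delta_*^{\mu-2}\sigma^2$, which suffices.

A trial point is $\bz+\bu$, where $\bu=(1-hr)\by+\bw$, $\bw\perp\by$ and $\|\bw\|_\mu\leq C\|\bw\|_2$. Put $\bar\sigma=\|\bu\|_2$ and $\bar S=\|(\psi_{z_k}(u_k))_k\|_\mu$. Both $|1-hr|\sigma$ and $\|\bw\|_2$ are at most $\bar\sigma$, and $\bar\sigma\leq(1+h_0)\sigma$. With $A=1$ if $|1-hr|\leq1$ and $A=b/a$ otherwise,
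\[
\bar S\leq A|1-hr|S+C\bar\sigma\leq\Big(A\kappa^{1/\mu}|1-hr|^{1-2/\mu}+C\delta_*^{1/2-1/\mu}\Big)\bar\sigma^{2/\mu}.
\]
For small $\delta_*$, therefore, $\bar S^\mu\leq C\kappa\bar\sigma^2$ for all trial steps, and $\bar S^\mu\leq\rho^{\mu-2}\kappa\bar\sigma^2$ when $\hu\leq h\leq\hb$.

By Lemma \ref{lem:gauge}, at most $d\bar S^\mu$ coordinates change well, and each of them has $u_k^2\leq b^2\psi_{z_k}(u_k)^\mu$. The values at the trial point thus satisfy
\[
S'\leq\bar S,\qquad\sigma'^2\geq\bar\sigma^2-b^2\bar S^\mu,\qquad W'\geq W-d\bar S^\mu .
\]
A long trial step has $\bar\sigma\geq(h-1)\sigma\geq(1+c)\sigma$. It changes $F/d$ by at least $\frac12(\bar\sigma^2-\sigma^2)-C\kappa\bar\sigma^2>0$, so it is rejected. The accepted step gives $S'^\mu\leq\rho^{\mu-2}\kappa\sigma'^2/(1-b^2\kappa)\leq\kappa\sigma'^2$.
\end{proof}

\section{A lower bound for every mass protocol}\label{sec:lower}

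\subsection{One coordinate under a prescribed schedule}
A \emph{schedule} is a deterministic sequence $(\alpha_n,\beta_n)\in[-\rho,\rho]\times[0,B]$. It drives the scalar chain
\begin{equation}\label{eq:chain}
t_{n+1}=z(t_n)+\alpha_ny_n+\beta_n\xi_n,\qquad y_n=t_n-z(t_n),\qquad t_0\sim{\mathcal U}(J),
\end{equation}
with independent standard Gaussians $\xi_n$. We use three Gaussian facts. The first is $\PP(|\xi_n|\geq u)\leq e^{-u^2/2}$. The second is \v Sid\'ak's inequality \cite{Si}: a centered Gaussian vector $(X_j)$ satisfies $\PP(|X_j|<u_j\text{ for all }j)\geq\prod_j\PP(|X_j|<u_j)$. The third is that for a standard Gaussian vector $\xi$ and a symmetric set $U$,
\begin{equation}\label{eq:shift}
\PP(\xi\in\xi'+U)\geq e^{-|\xi'|^2/2}\,\PP(\xi\in U),
\end{equation}
as one sees by averaging the density at $\xi'\pm u$.

\begin{lemma}\label{lem:anneal}
Let $\nu>1/\theta$. For every schedule and every $T\geq1$, we have $\PP(t_T>0)\geq cT^{1-\nu}$.
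\end{lemma}

\begin{proof}
Choose $\delta\in(0,a)$ with $(b+2\delta)^2\leq\nu(a-\delta)^2$, and $\ell\geq1$ with $\rho^\ell b\leq\delta$. Let
\[
Z_{m,n}=\sum_{j=m}^{n-1}\beta_j\xi_j\prod_{j<i<n}\alpha_i .
\]
These variables have uniformly bounded variance. For $n\geq\ell$ put $v_n=\operatorname{Var}Z_{n-\ell,n}$ and $p_n=\exp(-(a-\delta)^2/(2v_n))$. Put $p_n=0$ if $n<\ell$ or $v_n=0$. Then $p_n\leq1-c$.

\emph{Staying shallow.} Suppose $t_m\in(0,2a]$. If $|Z_{m,n}|<(1-\rho)a$ for $m<n<m+\ell$, and $|Z_{n-\ell,n}|<a-\delta$ for $n\geq m+\ell$, then induction gives $|t_n-a|<a$ for $n>m$. By \v Sid\'ak's inequality,
\begin{equation}\label{eq:stay}
\PP(t_m,\ldots,t_T>0\mid t_m)\geq c\exp\Big(-C\sum_{n=m+\ell}^Tp_n\Big).
\end{equation}
If $\sum_{n\leq T}p_n\leq1$, we apply this with $m=0$ and are done. Otherwise let $m_0\geq\ell$ be the largest index with $\sum_{n=m_0}^Tp_n\geq1$. This sum is at most $2$, so the right side of \eqref{eq:stay} is at least $c$ for all $m\geq m_0-\ell$.

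\emph{Being in $G$.} By \eqref{eq:gauge}, the expectation of $\Psi(t_n)$ is bounded. Markov's inequality, followed by a bounded number of quiet kicks, gives $\PP(t_m\in G)\geq c'>0$ for all $m$. (For small $m$, start from $t_0\in G$ instead.) If $\PP(t_m\in(0,2a])\geq c'/2$ for some $m\in[m_0-\ell,T]$, then \eqref{eq:stay} finishes the proof. So assume that $\PP(t_m\in[-2b,0])\geq c'/2$ for all these $m$.

\emph{Becoming shallow.} Fix $n\in[m_0,T]$ with $v_n>0$, let $m=n-\ell$, and suppose $t_m\in[-2b,0]$. Consider
\[
M(\xi)=\max_{m<j\leq n}\big(\alpha_m\cdots\alpha_{j-1}y_m+Z_{m,j}\big),\qquad\xi=(\xi_m,\ldots,\xi_{n-1}).
\]
This function is $C$-Lipschitz, and $M(0)<b$. There is a vector of length $(b+2\delta)/\sqrt{v_n}$ at which $Z_{m,n}=b+2\delta$, and hence $M\geq b+\delta$. So $M(\xi')=b+\delta$ for some $\xi'$ of at most that length. On a ball of radius $c$ about $\xi'$ we have $b<M<b+2\delta$. On this event the chain changes well during $(m,n]$, and its first change lands in $(0,2\delta)$. By \eqref{eq:shift}, the event has probability at least $cp_n^\nu$.

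Let $E_n$ be the event that the chain enters the shallow well during $(n-\ell,n]$ and stays there until $T$. The strong Markov property and \eqref{eq:stay} give $\PP(E_n)\geq cp_n^\nu$. At most $\ell$ of the events $E_n$ occur together. By H\"older's inequality,
\[
\PP(t_T>0)\geq\frac c\ell\sum_{n=m_0}^Tp_n^\nu\geq cT^{1-\nu}.\qedhere
\]
\end{proof}

To compare nearby schedules we must keep the chain away from the corner. From now on,
\[
K=\lceil\log d\rceil,\qquad\epsilon_d=\exp(-\log^3d),\qquad H=d/\log^4d .
\]

\begin{lemma}\label{lem:corner}
For every schedule and every $n\leq d$, we have $\PP(|t_n|\leq\epsilon_d)\leq d^{-3}$.
\end{lemma}

\begin{proof}
Let $j\in[0,n]$ be the least index such that $\beta_i\leq1/d$ for all $j\leq i<n$.

Suppose first that $n-j\geq K$, or that $|\alpha_i|\leq1/d$ for some $j\leq i<n$. With probability at least $1-d^{-3}$, we have $|\xi_i|\leq\log d$ for all $i<n$. Then \eqref{eq:gauge} gives $\Psi(t_i)\leq C\log d$ throughout, and consequently $\Psi(t_n)=o(1)$. So $t_n$ is close to the bottom of a well.

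In the remaining case, $t_j$ has density at most $d$, since either $j=0$ or $\beta_{j-1}>1/d$. Each of the fewer than $K$ later steps applies a map with two affine branches of slope at least $1/d$ in modulus, and then a convolution. Hence $t_n$ has density at most $d(2d)^K$, and $2\epsilon_dd(2d)^K\leq d^{-3}$.
\end{proof}

\subsection{An agent that cools quickly is trapped}
A point is \emph{cold} if $|\by|^2\leq H$, and \emph{hot} otherwise. An agent \emph{cools by time $T$} if it is no longer active at time $T$, or if $\bx^{n-K},\ldots,\bx^n$ are all cold for some $K\leq n\leq T$.

\begin{proposition}\label{prop:trap}
Consider setting {\rm(A)} or {\rm(B)} and any mass protocol. Let $0<s<\theta$, $T=\lceil d^s\rceil$, and $\chi<\min\{\vartheta,\,1-s(1/\theta-1)\}$. The probability that a given agent cools by time $T$ and has $W=0$ at some time is at most $\exp(-d^\chi)$.
\end{proposition}

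\begin{proof}
Both terms of the minimum exceed $s$, so we may assume $\chi>s$. Choose $\nu>1/\theta$ with $\chi':=1-s(\nu-1)>\chi$. Draw the agent's Gaussian vectors $\bg^0,\bg^1,\ldots$ in advance. Coordinate $k$ is \emph{tame} if $|g_k^n|\leq\log d$ for all $n<d^2$; this fails with probability at most $d^{-2}$. We discard four events, each of probability $o(\exp(-d^\chi))$.

(i) One of the first $d^2$ draws is not typical. See \eqref{eq:typical}. Outside this event, Lemma \ref{lem:nolong} applies to the first $d^2$ steps.

(ii) The agent takes $d^2$ steps which are not long from points with $|\by|\geq a/(1+h_0)$. See Lemma \ref{lem:count}. Once $|\by|<a/(1+h_0)$, no trial step changes a well and $|\by|$ cannot increase. Outside (i) and (ii), therefore, no well changes after time $d^2$.

(iii) More than $H/(2\Delta)$ coordinates are not tame. By independence and a union bound, this has probability at most $d^{-H/(2\Delta)}$.

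(iv) Take a net of mesh $\epsilon_d/d$, in the maximum norm, in the set of schedules of length $T$. It has at most $\exp(CT\log^3d)$ elements. For a schedule in the net, run \eqref{eq:chain} in each coordinate $k$ from $x_k^0$, with noise $\xi_j=g_k^j$. Call $k$ a \emph{witness at time $n\leq T$} if it is tame, $t_n>0$, and $|t_j|>\epsilon_d$ for all $j\leq n$. These events are independent in $k$. By Lemmas \ref{lem:anneal} and \ref{lem:corner}, at least $cd$ of them have probability at least $cT^{1-\nu}-2d^{-2}\geq cd^{\chi'-1}$. We discard the event that some schedule in the net has no witness at some time $n\leq T$. Its probability is at most
\[
(T+1)\exp\big(CT\log^3d-cd^{\chi'}\big)=o\big(\exp(-d^\chi)\big).
\]

Now fix an outcome outside these events. The realized coefficients \eqref{eq:gauss} form a schedule, extended arbitrarily if the agent is removed. Take a nearest schedule in the net, a time $n\leq T$ at which the agent is active, and a witness $k$. Its chain has offsets $O(\log d)$, by \eqref{eq:gauge}. While $x_k^j$ and $t_j$ lie in the same well, $e_j=|x_k^j-t_j|$ satisfies
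\[
e_0=0,\qquad e_{j+1}\leq\rho e_j+C\epsilon_d(\log d)/d .
\]
Thus $e_j<\epsilon_d$, and they stay in the same well up to time $n$. We conclude that \emph{at every time $n\leq T$ at which it is active, the agent has a tame shallow coordinate}.

Suppose finally that $\bx^{n-K},\ldots,\bx^n$ are cold, with $n\leq T$. Before time $d^2$, tame coordinates have $\Psi\leq C\log d$. When $|\by|^2\leq2H$ their kicks are $O(1/\log d)$, by \eqref{eq:controls}, and so are quiet. Hence they all lie in $G$ at time $n$, and keep their wells as long as $|\by|^2\leq2H$. But as long as they keep their wells, \eqref{eq:energy} and (iii) give
\[
|\by^j|^2\leq|\by^n|^2+2\Delta(W^n-W^j)\leq2H .
\]
By induction they keep their wells until time $d^2$, and then forever. So $W$ never vanishes.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider the loss \eqref{eq:loss} in setting {\rm(A)} or {\rm(B)}, and let $\eps>0$. For large $d$, every $N$ and every mass protocol,
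\[
\PP(\text{SBRD succeeds})\leq N\exp(-d^{\,\theta-\eps}).
\]
If $h_0<1$, the bound improves to $N\exp(-d^{\,1-\eps})$.
\end{theorem}

\begin{proof}
We may assume $\eps<\theta$. Apply Proposition \ref{prop:trap} with $s=\theta-\eps/2$ and $\chi=\theta$. An agent which does not cool takes at least $\lfloor T/(K+1)\rfloor$ of its first $T$ steps from hot points. By Lemmas \ref{lem:count} and \ref{lem:nolong}, this has probability at most $e^{-cT/K}+T\exp(-cd^\vartheta)$. Summing over the agents gives the first bound.

If $h_0<1$, then \eqref{eq:descent} and $r\geq1/2$ show that every step lowers $F$ by at least $c|\by|^2$. At most $C\log^4d$ steps start from hot points, so every agent cools by time $\lceil d^s\rceil$, however small the fixed $s>0$ is. Proposition \ref{prop:trap} gives the second bound.
\end{proof}

\section{The matching upper bound. Annealing by chance}\label{sec:upper}

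In this section $1<\hb<2$. Put $r_*=\hb/2\in(1/2,1)$ and $T=\lceil d^{\theta+\eps}\rceil$.

\subsection{A lucky run}
A \emph{massless run} starts uniformly in $Q$ and iterates $\bx\mapsto\bx-\hb\bp$, with $r\sim{\mathcal U}[1/2,1]$ and no line search. It is \emph{lucky} if $F(\bx^{2T})\leq1/d$ and each of its first $2T$ steps has a typical Gaussian draw and $r\geq r_*+d^{-4}$.

\begin{proposition}\label{prop:lucky}
For every sufficiently small $\eps>0$ and large $d$, a massless run is lucky with probability at least $\exp(-d^{\theta+4\eps})$.
\end{proposition}

\begin{proof}
To \emph{aim at} $\hat r\in[r_*,1]$, a value which may depend on the past, is to draw $r$ uniformly from an interval of length $d^{-4}$ that lies in $[r_*+d^{-4},1]$ and within $2d^{-4}$ of $\hat r$. An aimed run is descending, by \eqref{eq:descent}. Over $2T$ steps its law has density at most $d^{8T}$ with respect to that of the massless run. We will aim so that
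\begin{equation}\label{eq:goal}
\PP\big(F(\bx^{2T})\leq1/d\big)\geq\exp(-Cd^{\theta+3\eps}\log d).
\end{equation}
This suffices: when $\theta+4\eps<\vartheta$, the probability \eqref{eq:typical} of an atypical draw is negligible even after \eqref{eq:goal} is divided by $d^{8T}$.

The working temperature is $v=b^2/(2\log d)$. A centered Gaussian $X$ of variance at most $v$ satisfies
\begin{equation}\label{eq:tail}
\PP(|X|\geq u)\leq d^{-u^2/b^2}.
\end{equation}

\smallskip\noindent
{\bf Step 1. Cooling}. Aim at $1$. Each step is $\bx\mapsto\bz+(1-\hb)\by+\bw$ with $|\bw|\leq Cd^{-2}|\by|\leq Cd^{-3/2}$. All kicks are quiet, so after a bounded number $n_0$ of steps all coordinates are in $G$. With probability $1-o(1)$, at least $cd$ coordinates start in $[a+c,2a]$. They keep their wells, so $|\by^{n_0}|^2\geq cd$. Afterwards $\by^{n_0+j}=(1-\hb)^j\by^{n_0}+O(d^{-3/2})$.

Continue until $(\hb-1)^2|\by|^2\leq vd$ for the first time, which takes $O(\log\log d)$ steps. Condition on the state and reset the clock to $0$. Then
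\[
vd-1\leq|\by^0|^2\leq vd/(\hb-1)^2,\qquad\max_k|y_k^0|=o(1).
\]

\smallskip\noindent
{\bf Step 2. Comparison with a Gaussian process}. We have the identity
\begin{equation}\label{eq:thermostat}
|\bx^{n+1}-\bz^n|^2=\big(1-2\hb(r_n-r_*)\big)|\by^n|^2 .
\end{equation}
For $0\leq n<T$, aim at the value $\hat r_n\in[r_*,1]$ which makes the right side equal to $\min\{|\by^n|^2,vd\}$. It exists when $|\by^n|^2\leq vd/(\hb-1)^2$; otherwise aim at $1$. Let $n_*$ be the first $n\geq1$ with $\big||\by^n|^2-vd\big|>d/\log^2d$.

Put $\alpha_*=1-\hb r_*$ and $\beta_*^2=\hb^2(1-r_*^2)v=(1-\alpha_*^2)v$. Also put $\bar\beta^2=\hb^2(1-\hat r_0^2)|\by^0|^2/d$, which is at most $v$. For each coordinate $k$, whose index we suppress, define
\[
Z_0=0,\qquad Z_{n+1}=\alpha_*Z_n+w_n,\qquad w_0=\bar\beta g_k^0,\qquad w_n=\beta_*g_k^n\quad(1\leq n<T),
\]
and $w_n=0$ for $n\geq T$. These processes are independent in $k$, and all $w_n,Z_n$ have variance at most $v$.

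With probability $1-o(1)$, for all $n<T$ we have $\max_k|g_k^n|\leq3\sqrt{\log d}$, $|\langle\bg^n,\hy^n\rangle|\leq\log d$ and $|\bg_\perp^n|=(1+O(d^{-1/3}))\sqrt d$. We work on this event. By \eqref{eq:gauss}, \eqref{eq:gauge} and induction, the coordinate $t_n=x_k^n$, with offset $y_n$, satisfies
\begin{equation}\label{eq:compare}
t_{n+1}=z(t_n)+\alpha_*y_n+w_n+o(1),\qquad\Psi(t_{n+1})+|Z_{n+1}|\leq C,
\end{equation}
uniformly in $k$ and in $n<\min\{n_*,T\}$.

Call step $n$ \emph{soft} for this coordinate if $|w_n|\leq\delta_0/2$, so that its kick in \eqref{eq:compare} is quiet. This fails with probability at most $d^{-c_1}$, where $c_1=\delta_0^2/(4b^2)$. Set
\[
a_1=a+\tfrac14(b-a),\qquad c_2=\tfrac12\min\{c_1,\ a_1^2/b^2-\theta\}.
\]
We take $\eps<c_2/2$, then a sufficiently small $\delta>0$, and then a sufficiently large integer $\ell$, all independent of $d$. The coordinate is \emph{locked} at time $n$ if $|y_n-Z_n|\leq\delta$. All coordinates start locked. Up to time $\min\{n_*,T\}$, \eqref{eq:compare} has two consequences.
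\begin{itemize}
\item[(L1)] Any $\ell$ consecutive soft steps end in a locked state. Indeed, a bounded number of them bring the coordinate into $G$. It then keeps its well, and $y_n-Z_n$ is multiplied by $\alpha_*$ at each step, up to $o(1)$.
\item[(L2)] If the coordinate is locked at time $m-1$, then $|t_m-z(t_{m-1})-Z_m|\leq\delta$. So it stays locked unless it changes well, which requires $|Z_m|\geq a-\delta$.
\end{itemize}

\smallskip\noindent
{\bf Step 3. The temperature holds}. Call $m\leq T$ \emph{exceptional} for a coordinate if $|Z_m|\geq a_1$, or if $|Z_m|\geq a-\delta$ and one of the steps $m,\ldots,m+\ell-1$ is not soft. By \eqref{eq:tail} and independence, this has probability at most
\[
d^{-a_1^2/b^2}+\ell\,d^{-(a-\delta)^2/b^2-c_1}\leq d^{-\theta-c_2}.
\]
With probability $1-o(1)$, the following hold.
\begin{itemize}
\item[(a)] There are at most $d^{1-c_2/2}$ exceptional pairs $(k,m)$, by Markov's inequality.
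\item[(b)] For each $m\leq T$, at most $d^{1-\theta/2}$ coordinates have $|Z_m|\geq a-\delta$, by Chernoff's bound.
\item[(c)] In each coordinate, any $K$ consecutive steps contain $\ell$ consecutive soft ones. A given window fails with probability at most $(\ell d^{-c_1})^{\lfloor K/\ell\rfloor}$.
\end{itemize}

Call a change of well at time $m$ \emph{clean} if the coordinate was locked at time $m-1$ and $m$ is not exceptional. By (L2), $u=t_m-z(t_{m-1})$ then satisfies $|u|\leq a_1+\delta\leq(a+b)/2$. So the coordinate passes from the shallow well to $[-2b,0]$, and its new offset is $a+b-|u|\geq|u|$. In other words, \emph{a clean change removes no heat}. It is followed by $\ell$ soft steps, which lock the coordinate again with no further change of well.

By (L1) and (c), every other change occurs at an exceptional time or within $K$ steps after one. By (a), there are at most $d^{1-c}$ such changes in total. By (b), there are at most $d^{1-c}$ clean changes per step. Each change alters a squared offset by $O(1)$. Hence \eqref{eq:thermostat} gives, for $n<\min\{n_*,T\}$,
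\[
|\by^{n+1}|^2=\min\{|\by^n|^2,vd\}+O(d^{-3})+D_n,\qquad D_n\leq Cd^{1-c},\qquad\sum_n\max\{-D_n,0\}\leq Cd^{1-c}.
\]
It follows that $\big||\by^n|^2-vd\big|\leq Cd^{1-c}$ for $1\leq n\leq\min\{n_*,T\}$. Therefore $n_*>T$.

\smallskip\noindent
{\bf Step 4. Few coordinates are left behind}. Put $A=a+4\delta$. Consider a profile of $3\ell$ kicks which vanishes in its first and last thirds and equals
\[
w_j^*=-A\,\alpha_*^{\ell-1-j}\,\frac{1-\alpha_*^2}{1-\alpha_*^{2\ell}},\qquad0\leq j<\ell,
\]
in the middle third, with $0^0=1$. It drives the recursion for $Z$ from $0$ to $-A$ at the end of the middle third, through earlier values of modulus at most $|\alpha_*|A$. Split the steps $1,\ldots,T-1$ into blocks of length $3\ell$. A block \emph{matches} if each of its $w_n$ is within $(1-|\alpha_*|)\delta$ of the profile. By \eqref{eq:shift}, blocks match independently with probability at least
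\[
\tfrac12\exp\Big(-\frac{A^2}{2v(1-\alpha_*^{2\ell})}\Big)\geq d^{-\theta-\eps/2}.
\]

The first third of a matching block locks the coordinate. In the middle third, $Z$ is within $\delta+C|\alpha_*|^\ell\leq2\delta$ of the response to the profile. So $|Z|<a-\delta$ until the end $m$ of that third, and $Z_m\in[-a-6\delta,-a-2\delta]$. By (L2), $t_m\in[-2b,0]$, whichever well the coordinate was in. The last third locks it there. If also $\max_{n\leq T}|Z_n|<b-\delta$, then (L2) keeps it in $[-2b,0]$ until time $T$.

The probability that a coordinate has no matching block, or violates the last condition, is at most
\[
\exp(-cd^{\eps/2})+Td^{-(b-\delta)^2/b^2}\leq d^{\theta-1+2\eps}.
\]
Thus, with probability $1-o(1)$, at most $d^{\theta+3\eps}$ coordinates lie outside $[-2b,0]$ at time $T$. Call them \emph{stragglers}.

\smallskip\noindent
{\bf Step 5. The last kick}. Aim at a constant $r_1\in(r_*,1)$, so close to $1$ that $\beta_1:=\hb\sqrt{(1-r_1^2)v}$ satisfies $3\beta_1\sqrt{\log d}\leq\delta_0/2$. For each straggler $k$, require that $g_k^T$ be within $1$ of
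\[
\big(-b-z_k^T-(1-\hb r_1)y_k^T\big)/\beta_1=O(\sqrt{\log d}).
\]
Together these requirements have probability at least $\exp(-Cd^{\theta+3\eps}\log d)$. Condition on them. The stragglers contribute $o(d)$ to $|\bg^T|^2$. So with probability $1-o(1)$ we have $|\bg^T|=(1+o(1))\sqrt d$, $\langle\bg^T,\hy^T\rangle=o(\sqrt d)$, and $|g_k^T|\leq3\sqrt{\log d}$ for all other $k$.

Then $\alpha=1-\hb r_1+o(1)$ and $\beta=(1+o(1))\beta_1$ in \eqref{eq:gauss}. The stragglers land at $-b+o(1)$, and all other kicks are quiet. Now every coordinate lies in $[-2b,0]$. Aim at $1$ for the remaining steps, of which there are at least $T/2$. No well changes and $|\by|$ decays geometrically, which proves \eqref{eq:goal}.
\end{proof}

\subsection{From lucky runs to the swarm}
It remains to check that the mass transfer \eqref{eq:eta} leaves some lucky agent both light and alive.

\begin{theorem}\label{thm:main}
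Consider SBRD with fixed $q\geq1$ and no mass threshold, for the loss \eqref{eq:loss} in setting {\rm(A)} or {\rm(B)}, with $\hb>1$. Let $\eps>0$ and $d\to\infty$.
\begin{itemize}
\item[(i)] If $N\leq\exp(d^{\theta-\eps})$, the probability of success tends to $0$.
\item[(ii)] If $N\geq\exp(d^{\theta+\eps})$, then with probability tending to $1$ the swarm reaches $\Fmin^n\leq1/d$ within $d^{\theta+\eps}$ iterations.
\end{itemize}
In particular, \eqref{eq:law} holds.
\end{theorem}

\begin{proof}
Part (i) follows from Theorem \ref{thm:lower}. For (ii), rename $\eps$ so that it is small and $N\geq\exp(d^{\theta+5\eps})$.

Give each agent an independent massless run from its own initial position. The agent uses the Gaussian vectors of its run. It also uses the run's draw of $r$ if $r\geq(1+\tm)/2$, and otherwise redraws $r$ from ${\mathcal U}[(1+\tm)/2,1]$. This coupling gives the swarm its correct law.

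An agent follows its lucky run as long as it is active and $\tm\leq d^{-4}$. Indeed, no redraw occurs, long steps are rejected by Lemma \ref{lem:nolong}, and $\hb$ is accepted by \eqref{eq:descent}. By Proposition \ref{prop:lucky}, more than $4T$ runs are lucky, with probability $1-o(1)$.

Call an agent a \emph{veteran} once it has been the lowest agent. The others only lose mass, so each has mass at most $1/N$. By the central limit theorem in $d$ and the law of large numbers in $N$, with probability $1-o(1)$ at least $N/4$ agents start at height at least $\Fmin^0+1$. Since $\Fmax^0\leq Cd$, the first transfer gives the veterans a mass of at least $\frac14(Cd)^{-q}$, and their total mass never decreases. During the first $2T$ steps there are at most $2T$ veterans. Every other agent therefore has
\[
\tm\leq8T(Cd)^q/N\leq d^{-4}.
\]
At most $2T$ agents are removed during these steps. So some agent with a lucky run neither becomes a veteran nor is removed, and $\Fmin^{2T}\leq1/d$.
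\end{proof}

\section{The mass threshold and the transfer parameter \texorpdfstring{$q$}{q}}\label{sec:threshold}

The lucky agent above stays hot for about $d^\theta$ steps. We now show that a mass threshold leaves no agent that much time, however large the swarm, unless $q^2\log(e/\tau)\geq d^{\theta-o(1)}$. This is consistent with the benefit of large $q$ reported in \cite[\S4.2]{TZ}. We do not prove that a large $q$ is also sufficient.

\begin{theorem}\label{thm:threshold}
Consider SBRD with threshold $\tau\in(0,1)$, for the loss \eqref{eq:loss} in setting {\rm(A)}. Let $0<s<\theta$, and suppose that $q$ and $\tau$, which may depend on $d$, satisfy $q^2\log(e/\tau)\leq d^s$. For every $\chi<1-s(1/\theta-1)$,
\[
\PP(\text{SBRD succeeds})\leq o(1)+N\exp(-d^\chi),
\]
where $o(1)$ is uniform in $N$. In particular, $N_*(d)\geq\exp(d^{1-o(1)})$ for fixed $q$ and $\tau$.
\end{theorem}

\begin{proof}
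Choose $s'\in(s,\theta)$ with $\chi<1-s'(1/\theta-1)$, and let $T=\lceil d^{s'}\rceil$. A step of the swarm is \emph{hot} if some agent moves from a hot point. If the first $T$ steps include $K+1$ consecutive ones which are not hot, then every agent cools by time $T$, and Proposition \ref{prop:trap} applies. Suppose that they do not. We show that this has probability $o(1)$.

Both $\Fmin^n$ and $\Fmax^n$ are nonincreasing and lie in $[0,Cd]$. Put $\omega=c_0H/(8q)$. Divide the first $T$ steps into \emph{epochs}, the maximal intervals on which $\lfloor\Fmin^n/\omega\rfloor$ and $\lfloor\Fmax^n/\omega\rfloor$ are constant. There are at most $E:=Cq\log^4d$ epochs. An epoch is \emph{narrow} if the spread $\Fmax-\Fmin$ at its start is at most $4q\omega$, and \emph{wide} otherwise.

\emph{Narrow epochs.} The spread stays below $5q\omega$. At each hot step, single out before the draws one agent that moves from a hot point. If its draw is steep, it descends by at least $c_0H=8q\omega$. Then $\Fmin$ falls by at least $3q\omega$, and the epoch ends. This can happen at most $E$ times. So, except with probability $e^{-cE}=o(1)$, the narrow epochs contain at most $CE$ hot steps, and hence at most $CKE$ steps in all.

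\emph{Wide epochs.} The spread stays above $3q\omega$. Let the epoch start at $n_0$, and consider the agent removed as the highest at its step $n$. Heights never increase, so this agent was within $\omega$ of $\Fmax^j$ for all $n_0\leq j\leq n$. At those times it was not the lowest, and
\[
\eta^j\geq\big(1-\tfrac1{3q}\big)^q\geq\tfrac23 .
\]
If it is not a veteran and $n>n_0$, its mass at time $n-1$ was at most $3^{-(n-1-n_0)}/N$. That mass was at least $\tau/N$, because the agent survived step $n-1$. Consequently, all but at most $\Lambda:=2+\log_3(1/\tau)$ steps of a wide epoch remove an agent which was already a veteran when the epoch began.

Each step creates at most one veteran, so the number of active veterans does not grow at a step which removes one. It therefore never exceeds $V:=CKE+\Lambda E$. A wide epoch thus lasts at most $\Lambda+V$ steps. Altogether,
\[
T\leq CKE+E(\Lambda+V)\leq Cq^2\log(e/\tau)\log^9d\leq Cd^s\log^9d,
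\]
which is false for large $d$.
\end{proof}

The proof is unchanged if the threshold $\tau/N$ is computed with the current number of agents, since this only raises it.

\section{Smooth separable losses}\label{sec:smooth}

The need for superpolynomially many agents does not come from the corner in \eqref{eq:loss}. The next theorem applies, for example, to the Rastrigin function with $J=[-3,3]$ and $h_0<1/(1+20\pi^2)$.

\begin{theorem}\label{thm:smooth}
Let $F(\bx)=\sum_kf(x_k)$, where $f\in C^2(\R)$, $|f''|\leq L$, and $f(t)\to\infty$ as $|t|\to\infty$. Let $J$ be a compact interval with an interior point $t_*$ at which $f'(t_*)=0<f''(t_*)$, and let $I$ be a neighborhood of $t_*$. Start the agents uniformly in $J^d$, and let $h_0<2/L$. There is $c>0$ such that, for large $d$ and every mass protocol, with probability at least $1-N\exp(-d^c)$ every agent has a coordinate in $I$ at all times when it is active.
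\end{theorem}

\begin{proof}
Multiplying $F$ by a constant is equivalent to multiplying $h_0$ by it, so assume $L=1$ and $\min f=0$. Follow one agent, with $\by=\nabla F(\bx)$. Then $|\by|^2\leq2F\leq Cd$, and \eqref{eq:descent} and Lemma \ref{lem:count} still hold. A step is $\bx\mapsto\bx-(1-\alpha)\by+\beta\bg$, with $\alpha,\beta$ as in \eqref{eq:gauss}.

Shrink $I$ to $[t_*-\delta,t_*+\delta]\subset J$, with $f''\geq c$ on it. The maps $t\mapsto t-(1-\alpha)f'(t)$, $|\alpha|\leq\rho$, contract $I$ uniformly towards $t_*$. So there is $\delta_1>0$ such that kicks of size at most $\delta_1$ never eject a coordinate from $I$. A step with $|\by|\leq\delta_1/2$ ejects none, since it has the form $\bx-hr\by+\bw$ with $|\bw|\leq2|\by|$. Call the other steps \emph{live}.

Let $T=\lceil d^s\rceil$, with $s>0$ fixed below. Whether a step is live, and whether it starts from a hot point, is known before its draw. We may therefore read the Gaussian vectors for hot steps from one independent list, and those for live cold steps from a second. Call coordinate $k$ tame if its first $d^2$ entries in the second list have modulus at most $\log d$. Fix a small $\epsilon_0>0$. By Lemma \ref{lem:count} and Gaussian tail bounds, the following hold except with probability $\exp(-d^c)$:
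\begin{itemize}
\item there are at most $T$ hot steps and at most $d^2$ live steps;
\item at most $d^{1/4}$ coordinates are not tame;
\item each live step has $\big||\bg_\perp|-\sqrt d\big|\leq\epsilon_0\sqrt d$ and $|\langle\bg,\hy\rangle|\leq\epsilon_0\sqrt d$.
\end{itemize}

Put $\bar\beta=h\sqrt{1-r^2}|\by|/\sqrt d\leq C$, and call a step \emph{loud} if $\bar\beta\geq\delta_1/(4\sqrt{\log T})$. Loud steps are hot. A cold step ejects no tame coordinate. A hot step which is not loud ejects no coordinate with $|g_k|\leq2\sqrt{\log T}$.

Fix $j\leq T$ and one of the finitely many possible values of $h$. Condition on the past and on $r$ at the $j$th hot step, and suppose that this $h$ would make the step loud. Since $F\leq Cd$, at least $d/2$ coordinates satisfy $|x_k|+|y_k|\leq C$. For each of them, consider the event that
\[
|x_k-hry_k+\bar\beta g_k-t_*|\leq\delta/2
\]
and that its next $T$ entries in the first list have modulus at most $2\sqrt{\log T}$. These events are independent. Each has probability at least $c\exp(-C/\bar\beta^2)\geq T^{-C_1}$, where $C_1\geq1$ does not depend on $s$.

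Take $s=1/(2C_1)$. Except with probability $e^{-c\sqrt d}$, at least $c\sqrt d$ of the events occur, and so one occurs for a tame coordinate. For that coordinate $\bar\beta g_k=O(1)$. If $h$ is accepted, the coordinate therefore lands within $\delta/2+C\epsilon_0\leq\delta$ of $t_*$. It then remains in $I$ until the next loud step, or forever if there is none.

The same count, applied to the coordinates which start in $I$, covers the time before the first loud step. A union bound over $j$, $h$ and the agents completes the proof.
\end{proof}

\end{document}
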